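\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G}
\newcommand{\W}{\mathbf W}
\newcommand{\R}{\mathsf R}
\newcommand{\Ent}{\mathsf H}
\newcommand{\MI}{\mathsf I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\bpi}{\boldsymbol\pi}
\allowdisplaybreaks

\title{\LARGE\bf Mean Field Games on Networks that the Agents Rewire}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graphon and colored digraphon mean field games describe many agents on a network that they cannot change. We develop a limit theory for dynamic games in which each agent takes a separate action on each of her links. States and links evolve together, and transitions and rewards may depend continuously on arbitrary subgraph statistics, such as reciprocity or triadic closure. We construct a limit game and prove that it always has an equilibrium. On every convergent sequence of initial networks, its equilibria are exactly the limits of approximate Nash equilibria in local policies. No convexity, monotonicity, uniqueness or regularity of policies is assumed. The approximate equilibria can be chosen so that every agent is nearly optimal, even against deviations that pool her observations from all links. It follows that the equilibrium behavior of an arbitrarily large adaptive network can be estimated from a random sample of agents of constant size. A lending model shows that the usual colored digraphon does not determine the equilibria.
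\end{abstract}

\section{Introduction}

Mean field games \cite{huang,lasry} replace a game among many agents by the problem of one agent facing a population. Graphon mean field games \cite{caines,cui} add a network. Fabian, Cui and Koeppl \cite{fabian} introduced colored digraphon mean field games (CDMFGs) to cover weighted, directed and adaptive networks, with epidemics and interbank lending as applications. Their adaptivity is exogenous: each edge keeps its color, and the weights of the colors follow a prescribed schedule. In both applications, however, the network responds to the agents. People avoid infected contacts, and banks withdraw credit from particular counterparties.

This feedback creates three difficulties. The action space of an agent grows exponentially with the population. A single deviation is no longer negligible, since every partner can answer it on the link they share. Finally, a profile of policies is itself a decorated network, which can have structure that is absent from the initial one.

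For exogenous networks, the link between finite and limiting equilibria is well developed, see \cite{amini} for discrete time and \cite{otsuka,djete26} for results in both directions. Limits of co-evolving networks without strategic agents are studied in \cite{bayraktar,athreya,ganguly}. Strategic links have been treated in particular models: mutual holding \cite{touzi,cdx}, a linear-quadratic game solved for finitely many groups under a smallness condition \cite{dayanikli}, and symmetric equilibria of a one-shot game with finitely many types \cite{ridder}. The closest general result is due to Djete \cite{djete25}, who proves convergence for a central planner controlling pairwise interactions between diffusions. His relaxed controls use auxiliary random variables for agents and pairs, as ours do. In a game one must also determine which randomness the opponents know, and pass best responses to the limit. We know of no earlier characterization of limiting equilibria for a general class of dynamic games with controlled links.

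This paper makes four contributions: i) we define adaptive CDMFGs and prove that equilibria exist; ii) we prove that these are exactly the limits of approximate equilibria of the finite games; iii) we show that an agent gains asymptotically nothing by pooling the information from all her links; and iv) we show that equilibrium outcomes can be estimated from samples of constant size.

\section{Colored Digraphons}

Let $\mathcal C$ be a set of $k$ colors and $\cI=[0,1]$. We write $\cP(Y)$ for the probability measures on $Y$. A colored digraph $G$ assigns a color to each ordered pair of distinct nodes. We need the joint law of the two directions of a pair, as in \cite[Section 9]{diaconis}.

Put $\mathcal D=\mathcal C^2$. A \emph{pair digraphon} is a Borel map $\W\colon\cI^2\to\cP(\mathcal D)$ with $W^{(h,h')}(\alpha,\beta)=W^{(h',h)}(\beta,\alpha)$. Its first marginal is a $k$-digraphon in the sense of \cite{fabian,lv}. The $\W$-random digraph on $\mathbb N$ has i.i.d.\ uniform indices $\alpha_a\in\cI$ and, given these, independent color pairs
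\[
D_{ab}=(C^{ab},C^{ba})\sim\W(\alpha_a,\alpha_b),\qquad a<b.
\]
Let $G_N$ have $N$ nodes, where $N\to\infty$ along any sequence. We write $G_N\to\W$ if, for every $n$, the subgraph on $n$ distinct random nodes converges in law to the $\W$-random digraph on $[n]=\{1,\dots,n\}$.

We use the Aldous--Hoover theorem in the following form \cite[Theorem 7.22, Lemma 7.35]{kallenberg}. Let $(Y_{ab})_{a,b\in\mathbb N}$ be an array with values in a Polish space. Suppose its law is invariant under simultaneous finite permutations of the indices, and its restrictions to disjoint index sets are independent. Then it has the law of
\begin{equation}\label{eq:AH}
Y_{aa}=g(\tau_a),\qquad Y_{ab}=f(\tau_a,\tau_b,\upsilon_{ab})\quad(a\ne b)
\end{equation}
for Borel $f,g$ and i.i.d.\ uniform $\tau_a$ and $\upsilon_{ab}=\upsilon_{ba}$.

In particular, every sequence $(G_N)$ has a convergent subsequence. Conversely, every $\W$ is a limit, because subgraph frequencies of the $\W$-random digraph on $[N]$ have variance $O(1/N)$.

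For a kernel $U$ with $|U|\le1$, let $\|U\|_\square=\sup_{S,S'}|\int_{S\times S'}U|$ and
\[
\mathsf t(U)=\int U(x,y)U(x,y')U(x',y)U(x',y').
\]
We recall the standard bounds \cite{lovasz}
\begin{equation}\label{eq:C4}
\|U\|_\square^4\le\mathsf t(U)\le4\|U\|_\square .
\end{equation}
They do not require symmetry: the first is Cauchy--Schwarz twice, and the second follows by fixing $x',y'$. The next lemma is proved by standard arguments in the Appendix.

\begin{lemma}\label{lem:labels}
Let $G_N\to\W$. There are couplings $\lambda_N$ of the uniform laws on $[N]$ and $\cI$ with the following property. If $(v_a,\alpha_a)_{a\le n}$ are i.i.d.\ with law $\lambda_N$, the expectation of any bounded Borel function of $(\alpha_a)$ and $(G_N(v_a,v_b))_{a\ne b}$ converges to its value for the $\W$-random digraph.
\end{lemma}

\section{Finite Agent Model}

Fix finite sets $\mathcal X$ of states, $\mathcal U$ of node actions and $\mathcal A$ of link actions, and let $\mathcal T=\{0,\dots,T-1\}$. At time $t$, agent $i$ has a state $X^i_t$ and the edge $ij$ has a color $C^{ij}_t$. Agent $i$ chooses $U^i_t\in\mathcal U$ and, for every $j\ne i$, an action $A^{ij}_t\in\mathcal A$. The initial colors are given by $G$, and the initial states are i.i.d.\ with law $\mu_0$.

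The \emph{configuration} on an $n$-tuple of agents lists their states and node actions and the colors and link actions among them. It lies in a finite set $\mathcal Z_n$. Fix $m\ge2$. The neighborhood distributions $\G^i_t,\G^{ij}_t\in\cP(\mathcal Z_m)$ are the empirical laws of the time-$t$ configuration over $m$-tuples of distinct agents that begin with $i$ and with $(i,j)$, respectively. Given the past, agents and unordered pairs move independently according to
\begin{equation}\label{eq:dyn}
\begin{aligned}
X^i_{t+1}&\sim P_t(\cdot\mid\G^i_t),\\
(C^{ij}_{t+1},C^{ji}_{t+1})&\sim Q_t(\cdot\mid\G^{ij}_t).
\end{aligned}
\end{equation}
Here $Q_t$ commutes with exchanging the first two agents. Agent $i$ maximizes $J_i=\E\sum_{t\in\mathcal T}r_t(\G^i_t)$. Note that $\G^i_t$ includes her own state and node action. Our only assumption, in force throughout, is the following.

\begin{assumption}
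$P_t$, $Q_t$ and $r_t$ are continuous on $\cP(\mathcal Z_m)$.
\end{assumption}

Up to normalization, the dynamics of \cite{fabian} are a case with $m=2$, $|\mathcal A|=1$ and constant colors. With $m=3$, a link can depend on the common neighbors of its endpoints.

On link $j$, agent $i$ observes $O^{ij}_t=\phi(X^j_t,C^{ij}_t,C^{ji}_t)$ for a fixed map $\phi$. Past actions can be made visible by recording them in states or colors. A \emph{node plan} gives each $U^i_t$ as a function of $X^i_{0:t}$. A \emph{link plan} gives each $A^{ij}_t$ as a function of $(X^i_{0:t},O^{ij}_{0:t})$. These plans form finite sets $\cS_0$ and $\cS$ that do not depend on $N$. A \emph{local policy} is any law
\[
\pi^i\in\cP(\cS_0\times\cS^{[N]\setminus\{i\}}).
\]
Thus an agent may treat every partner differently and correlate her plans arbitrarily. Randomization during play is included by tossing all coins in advance. In a \emph{profile} $\bpi^N=(\pi^1,\dots,\pi^N)$, agents draw their plans independently and privately.

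As deviations we also consider \emph{informed policies}. These choose all time-$t$ actions of $i$ as an arbitrary random function of $X^i_{0:t}$ and $(O^{ij}_{0:t})_{j\ne i}$.

\begin{definition}
The regret $\Delta_i$ is the largest gain of agent $i$ from switching to another local policy. The exploitability of a profile is $\Delta=\frac1N\sum_i\Delta_i$.
\end{definition}

Rewards are bounded, so $\Delta\to0$ says that all but a vanishing fraction of the agents have vanishing regret. This corresponds to the $(\epsilon,p)$-equilibria of \cite{fabian}.

Put $\bar J=\frac1N\sum_iJ_i$. The \emph{outcome} is $\boldsymbol\mu=(\mu^{(n)})_{n\ge1}$, where $\mu^{(n)}\in\cP(\mathcal Z_n^T)$ is the law of the history of configurations on $n$ distinct random agents (arbitrary if $n>N$).

\section{Adaptive Colored Digraphon Mean Field Game}

We describe the limit game through a countable sample of its agents. Start from the $\W$-random digraph and add three families of independent uniform variables:
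\begin{itemize}
\item a public \emph{tag} $\alpha'_a$, which completes the type $\theta_a=(\alpha_a,\alpha'_a)\in\cI^2$ of agent $a$;
\item a public \emph{signal} $\zeta_{ab}=\zeta_{ba}$ for each pair;
\item a private \emph{seed} $\xi_a$ for each agent.
\end{itemize}
A \emph{rule} $\rho=(s_0,\kappa)$ consists of $s_0\in\cS_0$ and a Borel map $\kappa\colon\cI^2\times\mathcal D\times\cI\to\cP(\cS)$. An agent $a$ using it takes the node plan $s_0$ and independently draws her plan toward each $b$ from $\kappa(\theta_b,D_{ab},\zeta_{ab})$. A \emph{policy ensemble} is a jointly Borel family of rules
\[
\bpi(\theta,\xi)=\bigl(s_0(\theta,\xi),\kappa(\theta,\xi;\cdot)\bigr),
\]
and agent $a$ follows it by using $\bpi(\theta_a,\xi_a)$.

Let agent $1$ have type $\theta$ and use $\rho$, while all others follow $\bpi$. The dynamics are \eqref{eq:dyn}, where $\G^a_t$ and $\G^{ab}_t$ are the limits as $n\to\infty$ of the empirical laws over tuples from $[n]$. By induction on $t$, the agents $2,3,\dots$ are exchangeable, so these limits exist almost surely by reverse martingale convergence. Let $J^{\bpi}_\theta(\rho)$ be the expected total reward of agent $1$. She does not affect what the others do among themselves, but she does affect what they do to her.

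\begin{definition}
An ensemble $\bpi$ is an equilibrium on $\W$ if $J^{\bpi}_\theta(\bpi(\theta,\xi))=\sup_\rho J^{\bpi}_\theta(\rho)$ for almost all $(\theta,\xi)$.
\end{definition}

For an ensemble, put
\begin{align*}
\bar J&=\iint J^{\bpi}_\theta(\bpi(\theta,\xi))\,d\xi\,d\theta,\\
\Delta&=\int\sup_\rho J^{\bpi}_\theta(\rho)\,d\theta-\bar J.
\end{align*}
Measurability of the supremum is checked in the proof of Lemma~\ref{lem:cont}. Equilibrium means $\Delta=0$. The outcome $\mu^{(n)}$ is the law of the history on $[n]$ when everyone follows $\bpi$.

\begin{theorem}\label{thm:exist}
Every pair digraphon admits an equilibrium.
\end{theorem}

\begin{proof}
Choose $G_N\to\W$. Each finite game has a profile with $\Delta=0$ by Nash's theorem. Apply Theorem~\ref{thm:main}(a) below.
\end{proof}

\section{Approximation via Adaptive CDMFGs}

Convergence of outcomes alone does not control best responses. It does not distinguish a partner who randomizes from a population of partners whose different choices are known. We therefore sample the policies themselves.

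Given a profile on $G$, pick $n$ distinct random agents. Let $\R_n$ consist of their induced subgraph and, for each of them, the marginal \emph{law} $p_a$ of her node plan and her plans toward the other $n-1$. Thus $\R_n$ is a random element of the compact, finite-dimensional space of $n$-node digraphs with profiles. For an ensemble, $\R_n$ consists of the $\W$-random digraph on $[n]$ and the laws
\begin{equation}\label{eq:pa}
p_a=\int_{\cI}\delta_{s_0(\theta_a,\xi)}\otimes\bigotimes_{b\ne a}\kappa(\theta_a,\xi;\theta_b,D_{ab},\zeta_{ab})\,d\xi .
\end{equation}
We write $\bpi^N\to\bpi$ if $\R_n(\bpi^N)\to\R_n(\bpi)$ in law for every $n$.

\begin{theorem}\label{thm:main}
Let $G_N\to\W$.
\begin{itemize}
\item[(a)] Every sequence of profiles on $G_N$ with $\Delta\to0$ has a subsequence converging to an equilibrium on $\W$.
\item[(b)] Every equilibrium on $\W$ is the limit, along the whole sequence, of profiles on $G_N$ with $\max_i\Delta_i\to0$.
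\item[(c)] If $\bpi^N\to\bpi$, then $\boldsymbol\mu$, $\bar J$ and $\Delta$ converge. Moreover, the realized fraction of $n$-tuples with a given history $z$ converges in probability to $\mu^{(n)}(z)$.
\end{itemize}
\end{theorem}

The next result, proved in the Appendix, shows that the profiles in (b) remain approximate Nash equilibria when a deviator may use everything she observes.

\begin{theorem}\label{thm:informed}
There is a sequence $\delta_N\to0$, depending only on the model, such that for every $N$-node digraph, every profile and every agent, no informed policy earns more than her best local policy plus $\delta_N$.
\end{theorem}

Theorem~\ref{thm:main} rests on three lemmas. The first uses two sampling estimates, Lemmas~\ref{lem:sub} and~\ref{lem:csp} in the Appendix, and their notation.

\begin{lemma}\label{lem:cont}
If $\bpi^N\to\bpi$, then $\boldsymbol\mu$, $\bar J$ and $\Delta$ converge.
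\end{lemma}

\begin{proof}
Let $F$ be $\mu^{(n)}(z)$, $\bar J$, or the average best-response value $\bar J+\Delta$. On $q$-agent profiles $F$ is continuous, so $\E F(\R_q(\bpi^N))\to\E F(\R_q(\bpi))$. It suffices to show that $|F-\E F(\R_q)|\to0$ as $q\to\infty$, both for the ensemble and after taking $\limsup_N$ for the profiles. For $\mu^{(n)}(z)$ and $\bar J$, this follows directly from Lemma~\ref{lem:sub}.

For best responses, fix $\ell\ge m$ and first consider the ensemble with $\theta_1=\theta$. For $a,b\ge2$, put $\omega_a=(\theta_a,D_{1a},\zeta_{1a})$. Let $\eta_{ab}$ consist of $\zeta_{ab}$ and a uniform variable that generates $D_{ab}$ from the two types, ordered by their tags. Let $\psi$ be the expected reward of given plans of agent $1$ in the game with $\ell$ other agents who use \eqref{eq:pa}. By Lemma~\ref{lem:sub},
\[
|J^{\bpi}_\theta(\rho)-\Psi(\rho)|\le\varepsilon_\ell\quad\text{for every rule }\rho .
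\]
In particular $J^{\bpi}_\theta$ is $L^1$-continuous in $\kappa$, so its supremum can be taken over a fixed countable set and is measurable in $\theta$.

Lemma~\ref{lem:sub}, applied inside $\R_{q+1}$, also shows that the reward of any pure policy $s$ there is within $\varepsilon_\ell$ of $\Psi_q(s)$. By Lemma~\ref{lem:csp}, the expected best-response value of agent $1$ in $\R_{q+1}$ is therefore within $2\varepsilon_\ell+\gamma_q$ of $\sup_\rho J^{\bpi}_\theta(\rho)$.

For agent $i$ in a finite game, let $\omega_a$ be uniform on the other agents, omit $\eta$, and set $\psi=0$ on tuples with a repetition. The rules are now policies with independent link plans, which include all pure policies. The same estimate holds, with an additional $O(q^2/N)$ for repetitions. Average over $i$ or $\theta$, and let $N$, $q$ and $\ell$ tend to infinity in this order.
\end{proof}

The second lemma shows that tags, signals and seeds account for every possible limit. We represent random measures through independent replicas, a device also used by Austin \cite{austin}.

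\begin{lemma}\label{lem:compact}
If $G_N\to\W$, every sequence of profiles has a subsequence converging to an ensemble on $\W$.
\end{lemma}

\begin{proof}
\emph{Step 1: replicas.} Sample agents together with indices as in Lemma~\ref{lem:labels}. Repetitions have vanishing probability. Along a subsequence, $((\alpha_a)_{a\le n},\R_n)$ converges in law for every $n$. The limits are consistent. They define indices $\alpha_a$, color pairs $D_{ab}$ and random laws $p_a$ on $\cS_0\times\cS^{\mathbb N\setminus\{a\}}$. This structure is exchangeable, and its restrictions to disjoint sets of agents are independent. By Lemma~\ref{lem:labels}, $(\alpha,D)$ is the $\W$-random digraph with its indices.

Given the structure, draw independent replicas $s^{a,1},s^{a,2},\dots$ from each $p_a$. Apply \eqref{eq:AH} to
\[
Y_{aa}=(\alpha_a,(s^{a,l}_0)_l),\qquad Y_{ab}=(D_{ab},(s^{a,l}_b)_l).
\]
We may thus assume
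\begin{align*}
\alpha_a&=g(\tau_a),& D_{ab}&=D(\tau_a,\tau_b,\upsilon_{ab}),\\
s^{a,l}_0&=g_l(\tau_a),& s^{a,l}_b&=f_l(\tau_a,\tau_b,\upsilon_{ab}).
\end{align*}
By the law of large numbers, $p_a$ is recovered almost surely as the limit of the empirical laws of its replicas.

\emph{Step 2: seeds.} Let $\mathcal K$ be the set of kernels $\cI^2\to\cP(\cS)$ with the weak $L^2$ topology. It is compact and metrizable. Let $\Lambda_L$ be the law of
\[
(\tau,g_l(\tau),\delta_{f_l(\tau,\cdot,\cdot)})\in\cI\times\cS_0\times\mathcal K
\]
for independent uniform $\tau\in\cI$ and $l\in[L]$. Take a subsequential weak limit $\Lambda$. By disintegration, $\Lambda$ is the law of $(\tau,\tilde s_0(\tau,\xi),\tilde\kappa(\tau,\xi;\cdot))$ for an independent uniform $\xi$. Limits of dyadic averages give a jointly Borel version of $\tilde\kappa$.

Fix plans $s_0,s_2,\dots,s_n$ and continuous functions $\varphi_1$ on $\cI$ and $\varphi_2,\dots,\varphi_n$ on $\cI^2$. The function
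\[
(\tau,s,\kappa)\mapsto\varphi_1(\tau)\mathbf 1_{\{s=s_0\}}\prod_{b=2}^n\int\varphi_b(y)\kappa(y)(s_b)\,dy
\]
is continuous. By Fubini's theorem and Step 1, its $\Lambda_L$-integral converges to
\[
\E\Bigl[\varphi_1(\tau_1)\prod_{b=2}^n\varphi_b(\tau_b,\upsilon_{1b})\,p_1(s_0,s_2,\dots,s_n)\Bigr].
\]
This expectation therefore equals the $\Lambda$-integral. The marginal of $p_1$ appearing here is a function of $\tau_1$ and $(\tau_b,\upsilon_{1b})_{2\le b\le n}$, and product test functions determine it. The same applies to every agent, so almost surely
\begin{equation}\label{eq:rep}
p_a=\int_\cI\delta_{\tilde s_0(\tau_a,\xi)}\otimes\bigotimes_{b\ne a}\tilde\kappa(\tau_a,\xi;\tau_b,\upsilon_{ab})\,d\xi .
\end{equation}

\emph{Step 3: tags and signals.} Let $\tilde\W(\tau,\tau')$ be the law of $D(\tau,\tau',\upsilon)$ for uniform $\upsilon$. For $d\in\mathcal D$, consider
\[
\E\prod_{a\in\{1,2\},\,b\in\{3,4\}}\bigl(\mathbf 1_{\{D_{ab}=d\}}-W^d(\alpha_a,\alpha_b)\bigr).
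\]
Conditioning on the $\alpha_a$ shows that it is zero. Conditioning on the $\tau_a$ shows that it equals $\mathsf t(\tilde W^d-W^d(g(\cdot),g(\cdot)))$. By \eqref{eq:C4}, $\tilde\W(\tau,\tau')=\W(g(\tau),g(\tau'))$ almost everywhere.

Choose a Borel map $\chi$ such that $(\alpha,\chi(\alpha,\alpha'))$ has the law of $(g(\tau),\tau)$. Starting from the variables $\theta_a,D_{ab},\zeta_{ab}$ of the limit game, put $\tau_a=\chi(\theta_a)$. Let $\upsilon_{ab}$ be the $\zeta_{ab}$-quantile of the uniform law on
\[
\{\upsilon:D(\tau_a,\tau_b,\upsilon)=D_{ab}\}.
\]
Almost surely this set has positive measure and is unchanged, up to a null set, by exchanging $a$ and $b$. The resulting variables $(\alpha,D,\tau,\upsilon)$ have the joint law of Step 1. Substitution turns \eqref{eq:rep} into \eqref{eq:pa}.
\end{proof}

The third lemma adapts the random recoloring of Lov\'asz and Vesztergombi \cite[Lemma 3.2]{lv}.

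\begin{lemma}\label{lem:lift}
If $G_N\to\W$, every ensemble on $\W$ is a limit of profiles on $G_N$.
\end{lemma}

\begin{proof}
Independently draw $\alpha_i\sim\lambda_N(\cdot\mid i)$ for each node, together with uniform tags and signals. Define $\pi^i$ by \eqref{eq:pa}, using the colors of $G_N$. For continuous $F$, let $F_N$ be the expectation of $F(\R_n(\bpi^N))$ given these draws. Lemma~\ref{lem:labels} gives $\E F_N\to\E F(\R_n(\bpi))$. Also, $F_N$ is an average over $n$-tuples in which disjoint tuples contribute independent terms, so its variance is $O(1/N)$. A diagonal choice over $n$ and countable dense sets of functions $F$ yields realizations with $\bpi^N\to\bpi$.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:main}.}
Part (a) follows from Lemmas~\ref{lem:compact} and~\ref{lem:cont}.

For (b), Lemmas~\ref{lem:lift} and~\ref{lem:cont} give $\bpi^N\to\bpi$ with $\Delta\to0$. The set $B=\{i:\Delta_i>\sqrt\Delta\}$ has at most $N\sqrt\Delta$ elements. Freeze the policies outside $B$, and let the agents in $B$ play a Nash equilibrium of the resulting finite game. Their regrets become zero. A random sample of $q$ agents meets $B$ with probability $O(q\sqrt\Delta)$. Hence the new profiles still converge to $\bpi$. By Lemma~\ref{lem:sub}, the reward of any policy of any $i\notin B$ changes by at most $2\varepsilon_q+O(q\sqrt\Delta)$. Letting $q$ grow slowly proves (b).

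For (c), only convergence in probability remains. Generate the limit game from independent variables attached to agents and pairs. We claim that the history on a set of agents is a function of the variables attached to that set and its pairs. Assume this up to time $t$. Given the variables of $a$, $b$ and $\{a,b\}$, the averages defining $\G^{ab}_t$ have vanishing variance, since otherwise disjoint tuples are independent. So $\G^{ab}_t$ is a function of those variables. The same holds for $\G^a_t$, which proves the claim at time $t+1$.

Histories on disjoint sets are thus independent in the limit. By Lemma~\ref{lem:cont} for $\mu^{(n)}$ and $\mu^{(2n)}$, the first two moments of the realized fraction tend to $\mu^{(n)}(z)$ and $\mu^{(n)}(z)^2$. \hfill$\blacksquare$

\medskip
These lemmas also give a statement about a single large network. Let $\mathcal V(G)$ be the set of triples $(\boldsymbol\mu,\bar J,\Delta)$ of all profiles on $G$. The triples lie in a fixed compact product space, on which we fix a metric.

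\begin{theorem}\label{thm:sample}
For every $\varepsilon>0$ there is $q_0$ with the following property. If $G$ has $N\ge q\ge q_0$ nodes and $H$ is its subgraph on $q$ random nodes, then $\mathcal V(G)$ and $\mathcal V(H)$ have Hausdorff distance at most $\varepsilon$ with probability at least $1-\varepsilon$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:cont}--\ref{lem:lift} and compactness, $G_N\to\W$ implies that $\mathcal V(G_N)$ converges in Hausdorff distance to the set of triples of ensembles on $\W$. Suppose the theorem fails for digraphs $G^{(l)}$ and sample sizes $q_l\to\infty$. We may assume $G^{(l)}\to\W$. Each subgraph frequency of the sample is unbiased and has variance $O(1/q_l)$. We can therefore choose samples $H^{(l)}$ that violate the distance bound and satisfy $H^{(l)}\to\W$. Both sequences of sets then have the same limit, a contradiction.
\end{proof}

Thus every equilibrium of the sampled game is matched by an approximate equilibrium of the whole network, and conversely. The sample size does not depend on the network.

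\section{Examples}

\paragraph{Epidemics}
Let $\mathcal X=\{S,I\}$, and let colors indicate whether a contact is active. The infection probability is proportional to the fraction of agents who are both infected and active contacts. An agent may suspend individual contacts after seeing their states. Inactive contacts reopen with a probability that depends continuously on the fraction of common contacts. With continuous rewards for health and contacts, all our results apply with $m=3$.

\paragraph{Lending}
Let $T=2$, with trivial states and node actions and fully observed colors. Initially, a credit line $ij$ is absent or open. At time $0$, agent $i$ may lend on an open line. This costs her $1$, gives $j$ a benefit of $3$, and is recorded in a third color. At time $1$, she may grant a favor on any of her existing lines. This is free and gives $j$ a benefit of $2$. Rewards are averaged over partners. Put
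\[
\varrho=\iint W^{(\mathrm{open},\mathrm{open})}.
\]
The set of equilibrium loan densities is exactly $[0,\varrho]$.

Indeed, rewards and dynamics separate over pairs. A loan on a one-way line can never be rewarded, which gives the upper bound. On a two-way line, doing nothing is an equilibrium. So is lending and then granting the favor exactly when the partner has lent, since this pays $4$ while withholding the loan pays $3$. Using the second equilibrium when $\zeta_{ab}\le c$ gives the density $c\varrho$.

A random tournament and an undirected random graph of density $\frac12$ have the same limiting $k$-digraphon in the sense of \cite{fabian}. Yet $\varrho=0$ for the first and $\varrho=\frac12$ for the second. So that digraphon does not determine the equilibria, even though rewards here depend only on in- and out-neighborhoods.

\paragraph{Pair signals are necessary}
In the lending game, let all lines be open and take $c=\frac12$. The loans form an undirected random graph of density $\frac12$. Suppose an ensemble that ignores the signals had this outcome. Given $y_a=(\theta_a,\xi_a)$, loans would be independent with some probabilities $f(y_a,y_b)$. The two directions always agree, which forces $f\in\{0,1\}$ almost everywhere. But the law of the loan graph gives $\mathsf t(f-\frac12)=0$, so $f=\frac12$ by \eqref{eq:C4}. This is a contradiction.

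\paragraph{Locality is necessary}
Theorem~\ref{thm:main}(a) fails if all agents use informed policies, by a familiar punishment argument \cite{doncel}. Let each agent publicly choose whether to pay $1$ at time $0$. At time $1$, she loses twice the fraction of other agents who take a costless hostile action. Paying, and turning hostile if anyone else has not paid, is an exact Nash equilibrium for every $N$. In the limit game nobody pays.

\section{Conclusion}

We have identified the mean field limit of dynamic games on dense networks that the agents rewire. Its equilibria exist, are exactly the limits of approximate equilibria in local policies, and can be estimated from samples of constant size. The proofs use compactness and give no useful convergence rates. Such rates, efficient learning algorithms and sparse networks remain open for this model.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:labels}}

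For two $\cP(\mathcal D)$-valued kernels, let $\delta_\square$ be the infimum of $\sum_d\|W^d-W'^d\|_\square$ over couplings of their underlying spaces. Gluing couplings gives the triangle inequality. We view a digraph as such a kernel on its nodes, with one fixed color on the diagonal.

We first show that an $n$-node sample of any kernel $\W$ is close to $\W$, uniformly in $\W$. Weak regularity \cite{fk} gives a $\cP(\mathcal D)$-valued step kernel $\tilde\W$ with at most $K(\varepsilon,k)$ classes and $\|W^d-\tilde W^d\|_\square\le\varepsilon$ for all $d$. Put $U_{ab}=\mathbf 1_{\{D_{ab}=d\}}-\tilde W^d(\alpha_a,\alpha_b)$. Conditional independence gives
\[
\E\,\mathsf t(U)\le\mathsf t(W^d-\tilde W^d)+6/n\le4\varepsilon+6/n .
\]
The sampled class proportions have expected $\ell^1$ error at most $\sqrt{K/n}$. By \eqref{eq:C4}, the expected distance from the sample to $\W$ tends to zero uniformly.

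For fixed $n$, the samples of $G_N$ and $\W$ can be coupled to agree with probability tending to one. Hence $\delta_\square(G_N,\W)\to0$. Choose couplings $\lambda_N$ for which the cut norms tend to zero.

Consider a test function $\prod_a\varphi_a(\alpha_a)\prod_{a<b}\mathbf 1_{\{D_{ab}=d_{ab}\}}$ with $0\le\varphi_a\le1$. Replace $G_N$ by $\W$ one pair at a time. After fixing the variables outside that pair, the other factors split into a function of $a$ and a function of $b$. Each replacement thus costs at most a cut norm. General test functions follow by $L^1$ approximation, because $(\alpha_a)$ is exactly uniform for every $N$. \hfill$\blacksquare$

\subsection{Two sampling estimates}

We generate each transition in \eqref{eq:dyn} from its own \emph{noise}. This is an i.i.d.\ sequence $(y_l,u_l)$, with $y_l$ uniform on the possible results and $u_l$ independent and uniform on $\cI$. To sample from $p$, take the first $y_l$ with $u_l\le p(y_l)$. With shared noise, $p$ and $p'$ give different results with probability at most $\|p-p'\|_1$. Initial states also count as noise.

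The \emph{subgame} on a set of agents is the game played by them alone, with the same initial colors, plans and noise. Hats denote its quantities.

\begin{lemma}\label{lem:sub}
There is a sequence $\varepsilon_q\downarrow0$, depending only on the model, with the following property. For any profile and agent $i$, consider the subgame on $v_1=i$ and distinct random other agents $v_2,\dots,v_q$. Each of the following is at most $\varepsilon_q$:
\begin{itemize}
\item for any $a\ne b$, the probability that the history on $\{v_a,v_b\}$ differs between the game and the subgame;
\item for any $t$, the quantity $\E\|\G^i_t-\hat\G^i_t\|_1$;
\item the difference between the two expected rewards of $i$.
\end{itemize}
The same holds in the limit game with $v_a=a$, for any type and rule of agent $1$.
\end{lemma}

\begin{proof}
Condition on the large game and on $v_a,v_b$. Estimate $\G^{v_av_b}_t$ by averaging its configurations over tuples from the sample. Tuples that use $i$ as an additional agent have weight $O(1/q)$. The other terms have bias $O(1/N)$, and disjoint ones have covariance $O(1/N)$. The expected error is therefore at most $Cq^{-1/2}$, and likewise for $\G^{v_a}_t$. In the limit game, apply this bound to the configuration on $[N]$, use exchangeability, and let $N\to\infty$.

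Let $e_t$ be the maximum over $a\ne b$ of the probability that states or colors on $\{v_a,v_b\}$ differ by time $t$. When they agree, so do the actions. The two configurations on an $m$-tuple of sample positions thus differ with probability at most $m^2e_t$. Let $\varpi$ be a concave nondecreasing modulus of continuity for all $P_t,Q_t,r_t$. The noise of the next transition is independent of the past, so Jensen's inequality gives
\begin{equation}\label{eq:rec}
e_{t+1}\le e_t+3\varpi\bigl(2m^2e_t+Cq^{-1/2}\bigr),\qquad e_0=0 .
\end{equation}
Hence $e_t\to0$ uniformly as $q\to\infty$. The argument of $\varpi$ also bounds $\E\|\G^i_t-\hat\G^i_t\|_1$, and the claim on rewards follows.
\end{proof}

The proof also applies when the states of $i$ are prescribed, she uses an informed policy in the large game, and she repeats the resulting actions in the subgame. We use this variant below.

The next lemma is a form of the sampling theorem for dense constraint satisfaction \cite{afkk}. We prove the version we need by the block method of \cite{ggr}.

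Let $\omega_a$ be i.i.d., and let $\eta_{ab}=\eta_{ba}$ be i.i.d.\ and independent of them. Let $\psi$ be a bounded measurable function of a node plan $s_0$, of $\ell$ pairs $(s_a,\omega_a)$ with $s_a\in\cS$, and of the $\eta_{ab}$ among these indices. For $s\in\cS_0\times\cS^q$, let $\Psi_q(s)$ be the average of $\psi$ over $\ell$-tuples of distinct indices in $[q]$. For $\rho=(s_0,\kappa)$, let $\Psi(\rho)$ be the expectation of $\psi$ when the $s_a$ are drawn independently from $\kappa(\omega_a)$.

\begin{lemma}\label{lem:csp}
There is a sequence $\gamma_q\to0$, depending only on $\ell$, $|\cS_0|$, $|\cS|$ and the bound on $\psi$, such that
\[
0\le\E\max_s\Psi_q(s)-\sup_\rho\Psi(\rho)\le\gamma_q .
\]
\end{lemma}

\begin{proof}
The lower bound follows by drawing $s$ from $\rho$. For the upper bound, symmetrize $\psi$ and fix integers $K,n$. Split $[q]$ into $K$ nearly equal blocks. For each block, draw $n$ independent uniform $(\ell-1)$-tuples of distinct indices outside it. Call their members \emph{pilots}.

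Start from a maximizer $s$ and process the blocks in turn. For every $a$ in the current block, replace $s_a$ by the first plan that maximizes the average of $\psi$ over $a$ joined to the block's pilot tuples. Pilots carry their current plans. The current assignment is independent of these tuples, so each average estimates the average over all tuples outside the block with mean error $O(n^{-1/2})$.

Tuples meeting the block once have weight $O(1/K)$, and those meeting it more often have weight $O(1/K^2)$. The expected loss in $\Psi_q$ over all blocks is thus $O(n^{-1/2}+K^{-1})$.

Condition on the pilot tuples and the variables $\omega,\eta$ among the pilots. A non-pilot $a$ in block $h$ ends with a plan $f_h(\omega_a,(\eta_{ab})_{b\text{ pilot}})$. The function $f_h$ is determined by $s_0$ and the plans its pilots carried. So there are at most $|\cS_0||\cS|^{Kn\ell}$ candidates $(s_0,f_1,\dots,f_K)$.

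Fix a candidate. Tuples containing a pilot have weight $O(Kn/q)$. Among the others, disjoint tuples are independent, so their average has variance $O(1/q)$. Its mean is $\Psi(s_0,\kappa)+O(Kn/q)$, where $\kappa(\omega)$ is the law of $f_h(\omega,\cdot)$ with $h$ chosen according to block size. Taking the maximum over the candidates gives at most $\sup_\rho\Psi(\rho)+o(1)$ in expectation as $q\to\infty$. Finally, let $K,n\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:informed}}

It suffices to consider a deterministic informed policy of agent $1$. Fix integers $q$ and $n$. Here $o(1)$ denotes a bound that vanishes when first $N\to\infty$ and then $n\to\infty$, with $q$ fixed. All bounds are uniform in the digraph and the policies. We write $\Ent$ for entropy and $\MI$ for mutual information. We use twice that $\sum_l\MI(Y_l;Z)\le\MI((Y_l)_l;Z)$ for independent $Y_l$.

\emph{Step 1: prescribed paths.} For $\mathbf x\in\mathcal X^T$, let \emph{run} $\mathbf x$ be the game in which the states of agent $1$ are set to $\mathbf x$. All runs share the other agents' plans and all noise. Runs whose paths agree up to time $t$ coincide up to time $t$. The reward of any policy of agent $1$ is
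\begin{equation}\label{eq:runs}
\sum_{\mathbf x}\mu_0(x_0)\,\E\Bigl[\prod_{t<T-1}P_t(x_{t+1}\mid\G^1_t)\sum_{t}r_t(\G^1_t)\Bigr],
\end{equation}
where $\G^1_t$ is taken from run $\mathbf x$. Each integrand is continuous in $(\G^1_t)_t$. So it suffices to find one local policy that nearly reproduces the law of $(\G^1_t)_t$ in every run.

\emph{Step 2: decorrelation.} We use the pinning method of \cite{montanari,rt}. Put the other agents in a uniformly random order. Laws and entropies below are conditional on this order, and estimates are averaged over it. Call the first $\nu$ agents \emph{anchors}. Define:
\begin{itemize}
\item $L^j$: the observations and actions of agent $1$ on link $j$, in all runs;
\item $Z_0$: the plans and noise of the anchors, and the noise of pairs among the anchors and agent $1$;
\item $Z_1$: the lists $L^j$ of the anchors, and the node actions of agent $1$ in all runs;
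\item $Y_j$, for a non-anchor $j$: her plans and noise, and the noise of her pairs with agent $1$ and the anchors.
\end{itemize}
Put $Z=(Z_0,Z_1)$. The variables $Z_0$, $Y_j$ and the noise of the remaining pairs are independent, and $\Ent(Z_1)=O(\nu+1)$.

The quantity $h(\nu)=\Ent(L^j\mid Y_j,Z)$ is the same for all non-anchor positions. It is bounded and nonincreasing in $\nu$. Choose $\nu\in[n,2n]$ with $h(\nu)-h(\nu+q)=O(q/n)$. Let $V$ be the next $q$ agents and $\eta_V$ the noise of their pairs.

Compare the law of $(Z,Y_V,\eta_V,L^V)$ with the following one: $Z$ is independent of $(Y_V,\eta_V)$, and the $L^j$ are drawn independently from their laws given $(Y_j,Z)$. The relative entropy is
\begin{multline}\label{eq:KL}
\MI(Y_V,\eta_V;Z)+q\,h(\nu)\\
-\Ent(L^V\mid Y_V,\eta_V,Z)=o(1).
\end{multline}
Indeed, splitting the non-anchors into disjoint $q$-sets shows that the first term is $O(nq/N)$. Conditioning each $L^j$ on all other lists in $V$ shows that the last entropy is at least $q\,h(\nu+q-1)$.

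\emph{Step 3: other links reveal little about a partner.} Fix a run. Write $M^j=(O^j_t,A^j_t)_t$ for the observations and actions of agent $1$ on link $j$, and $M$ for their collection over non-anchors.

Consider the subgame on agent $1$, the anchors and $j$, in which agent $1$ repeats her actions. Her observation on link $j$ there has the form
\[
\tilde O^j_t=\Phi^j_t(Z,Y_j,A^j_{<t}),
\]
where $\Phi^j_t$ uses no noise in $Y_j$ for transitions after time $t$ is reached. By Lemma~\ref{lem:sub}, $\mathbb P(\tilde O^j_t\ne O^j_t)=o(1)$. Fano's inequality gives
\begin{equation}\label{eq:fano}
\Ent(O^j_t\mid M^j_{<t},Y_j,Z)=o(1).
\end{equation}
The actions of agent $1$ are determined by her observations, so
\begin{align*}
\sum_j\MI(Y_j;M^j\mid Z)&\le\sum_j\MI(Y_j;M,Z_1\mid Z_0)\\
&\le\Ent(Z_1)+\Ent(M\mid Z)\\
&\le O(n)+\sum_{j,t}\Ent(O^j_t\mid M^j_{<t},Z).
\end{align*}
By the chain rule, the left side equals
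\begin{multline*}
\sum_{j,t}\bigl[\Ent(O^j_t\mid M^j_{<t},Z)-\Ent(O^j_t\mid M^j_{<t},Y_j,Z)\\
+\MI(Y_j;A^j_t\mid O^j_t,M^j_{<t},Z)\bigr].
\end{multline*}
Cancel the common terms, divide by the number of non-anchors and use \eqref{eq:fano}. For every non-anchor position we obtain
\begin{equation}\label{eq:MI}
\MI(Y_j;A^j_t\mid O^j_t,M^j_{<t},Z)=o(1).
\end{equation}

\emph{Step 4: the local policy.} Agent $1$ privately draws anchors and an independent copy of $Z$. At time $t$ she consults a run that begins with her states so far. She takes the node action recorded in $Z$ for that run. On each non-anchor link she draws her action from that run's law of $A^j_t$ given $(O^j_t,M^j_{<t},Z)$, extended arbitrarily to impossible histories. On anchor links she uses a fixed plan. This is a local policy.

Compare three versions of a run of the subgame on $V\cup\{1\}$:
\begin{itemize}
\item[(i)] agent $1$ repeats the actions of the informed policy;
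\item[(ii)] she uses the new policy, but feeds it $\Phi^j_t(Z,Y_j,A^j_{<t})$ in place of her observations;
\item[(iii)] she uses the new policy.
\end{itemize}
In (i) and (ii), the joint laws of $Z$, $Y_V$, $\eta_V$ and her actions toward $V$ are $o(1)$ apart in total variation. To see this, first apply Pinsker's inequality to \eqref{eq:KL}. Then replace the conditional laws of the $O^j_t$ and $A^j_t$ one at a time, using $\mathbb P(\tilde O^j_t\ne O^j_t)=o(1)$ and Pinsker's inequality for \eqref{eq:MI}. These variables determine both the subgame and the $\tilde O^j_t$.

In (i), Lemma~\ref{lem:sub} shows that the subgame observations on a given link equal $(\tilde O^j_t)_t$ except with probability $\varepsilon_q+o(1)$. The same therefore holds in (ii). Couple (ii) and (iii) through the same $Z$, plans and noise. In both, the noise of the next transition is independent of the past. Recursion \eqref{eq:rec} applies, with $e_t+\varepsilon_q+o(1)$ in place of $e_t$ inside $\varpi$. So the neighborhood distributions of agent $1$ in (ii) and (iii) are close in mean as $N$, $n$ and then $q$ tend to infinity.

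Finally, by Lemma~\ref{lem:sub}, (i) approximates the large game under the informed policy, and (iii) approximates it under the new policy. For the latter, note that a uniform $q$-set avoids the anchors with probability $1-o(1)$. By \eqref{eq:runs}, the two rewards differ by an arbitrarily small amount once $q$, $n$ and $N$ are successively chosen large. \hfill$\blacksquare$

\end{document}
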